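# Worst-Case Cooling Constants for the Restoration of Blurred High Range Images with Compound Gauss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for annealing in compound Gauss Markov random fields (CGMRF) use the schedule $C/\log(1+k)$. The constant obtained by Molina, Katsaggelos, Mateos, Hermoso and Segall for blurred images is at least proportional to the number of pixels and grows with the data.

We study how far $C$ can be reduced for periodic $n\times n$ images and nonnegative blurs. For sequential annealing, a constant of order $n\min(n,1+R\Lambda)$ suffices for every observation, where $R$ is the blur width and $\Lambda$ is the range allowed by the prior, in units of the noise. We prove matching worst-case lower bounds for large $n$ of suitable divisibility, when the prior is nearly intrinsic and the noise is not too strong. In particular, under a fixed uniform blur the optimal constant passes from order $n$ to order $n^2$ as the range grows. For the modified, synchronous algorithm of Molina et al., with a fixed nearly intrinsic prior and even $n$, the best constant that makes the chain forget its start for all blurs, noise levels and observations has order $n^2$.

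**Keywords:** Image restoration, Compound Gauss-Markov Random Fields, Simulated Annealing, Critical Depth, Lower Bounds.

## 1 Introduction

A CGMRF preserves discontinuities by means of a line process that disconnects neighboring pixels. Its posterior energy is not convex, and simulated annealing (SA) is the classical way of searching for the maximum *a posteriori* (MAP) estimate. With the schedule $C/\log(1+k)$, about $e^{C/T}$ sweeps are needed to reach temperature $T$, so the size of $C$ is decisive.

Geman and Geman[1] proved convergence for discrete fields, with $C$ proportional to the number of sites. Jeng and Woods[2] treated continuous intensities without blur. Molina et al.[3] noted that convergence had not been shown under blur, and introduced a modified simulated annealing (MSA) for severely blurred high range images. The constant in their appendix is at least proportional to the number of line sites, and it increases with the size of the observation.

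The best constant is described by the critical depth of the energy, both for finite reversible chains (Hajek[4], Holley and Stroock[5]) and for diffusions (Miclo[6]). For discrete spins with bounded local interactions, sweeping an interface across an $n\times n$ lattice bounds the depth by $O(n)$ (see Berger et al.[7]). The Ising model has barriers of that order (Thomas[8]). In restoration, Robini, Rastello and Magnin[9] applied the finite theory of annealing, and Alexeev and Ward[10] proved NP-hardness for truncated quadratic energies with general linear operators. We know of no earlier sharp estimate of how the depth depends on the blur.

The interface argument suggests that a small blur should leave the depth of order $n$. We show that this fails when intensities are unbounded: even a $2\times2$ average can produce depth of order $n^2$. The crossover is governed by the product of blur width and dynamic range.

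Sect. 2 fixes the model. Sect. 3 identifies the cooling threshold of sequential SA with the depth, and Sect. 4 bounds the depth from both sides. Sect. 5 treats MSA, Sect. 6 examines particular blurs, and Sect. 7 concludes. The proofs are in the appendix.

## 2 Notation and Model

### 2.1 Posterior Energy

Images are real functions on $\mathbb Z_n^2$, $n\ge4$. Each of the $2n^2$ nearest neighbor bonds $e$ has a difference $\nabla_ef$ and a line variable $l_e$. The bond is *intact* if $l_e=0$ and *broken* if $l_e=1$. The blur $D$ is convolution with a point spread function (PSF) $d\ge0$ of sum one.

For an observation $g$, the negative log posterior in [3] is

$$\frac{\|g-Df\|^2}{2\sigma_{\rm n}^2}+\frac1{2\sigma_{\rm w}^2}\Big\{\sum_e\big[\phi(1-l_e)(\nabla_ef)^2+\beta l_e\big]+(1-4\phi)\|f\|^2\Big\}.$$

We assume $\beta>0$ and $0<\phi<1/4$. We measure intensities in units of $\sqrt{\beta/\phi}$, and energies and temperatures in units of $\beta/(2\sigma_{\rm w}^2)$. Put

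$$\lambda=\frac{\sigma_{\rm w}^2}{\phi\sigma_{\rm n}^2},\qquad \epsilon=\frac{1-4\phi}{\phi},\qquad K=\lambda D^TD+\epsilon I,\qquad Q(u)=\langle u,Ku\rangle .$$

Up to an additive constant, the energy becomes

$$E(f,l)=\sum_e\big[(1-l_e)(\nabla_ef)^2+l_e\big]+Q(f-y),\qquad y=\lambda K^{-1}D^Tg. \tag{1}$$

As $g$ varies, $y$ takes every value in the range of $D^T$. We write $\pi_T$ for the law with density proportional to $e^{-E(f,l)/T}$. Minimizing over $l$ gives the weak membrane energy of Blake and Zisserman[11],

$$E(f)=\sum_e\min\{(\nabla_ef)^2,1\}+Q(f-y). \tag{2}$$

### 2.2 Width, Range and Depth

Let $s$ be the smallest singular value of $D$. The width of the blur and the range of the model are

$$R=\min_{q=1,2}\sum_jd(j)|j_q|,\qquad \Lambda=\sqrt{\frac\lambda\epsilon}=\frac{\sigma_{\rm w}}{\sigma_{\rm n}\sqrt{1-4\phi}},$$

where $|j_q|\le n/2$. Thus $\Lambda$ is the prior standard deviation of a pixel isolated by lines, divided by that of the noise.

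Let $H(f,f')$ be the infimum, over continuous paths from $f$ to $f'$, of the maximum of (2) along the path. The *depth* is

$$\Gamma=\sup_{f,f^*}\,[H(f,f^*)-E(f)],$$

where $f$ is any image and $f^*$ is any global minimizer. Throughout, $T_k=C/\log(1+k)$ for $k\ge1$.

## 3 MAP Estimation by Sequential Annealing

**Algorithm 1 (Sequential SA).** Sweep $k$ consists of two steps.

1. Resample each line variable from its conditional law under $\pi_{T_k}$.
2. Resample the pixels, in a fixed order, from their conditional laws under $\pi_{T_k}$.

This chain is not reversible and its state space is unbounded, so we prove the version of Hajek's criterion that we need. It holds for every blur.

**Theorem 1.** *For every starting configuration of Algorithm 1:*

1. *If $C>\Gamma$, the total variation distance between the law of $(f_k,l_k)$ and $\pi_{T_k}$ tends to zero. Hence the chain converges in probability to the set of MAP estimates.*
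2. *If $C<\Gamma$ and the MAP estimate is unique, then with positive probability the chain eventually remains in a compact set that excludes it.*

The proof of part 2 also applies if step 2 draws the whole image exactly from its Gaussian conditional law.

## 4 Effect of Blur and Range on the Depth

Let us first see informally why the range matters. Without blur, two restorations can be joined along a cut, at a cost of at most one per bond however much they differ. With blur, the likelihood couples the two sides of the cut.

Suppose that the restorations differ by an image of amplitude $M$ annihilated by $D$. The prior permits $M\approx\epsilon^{-1/2}$. Joining them over $\xi$ columns costs about $n\xi$ in lines and $n\lambda R^2M^2/\xi$ in likelihood. The two costs balance at $\xi\approx R\Lambda$.

**Theorem 2.** *There is an absolute constant $A$ such that, for every blur and every observation,*

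$$\Gamma\le\min\big\{2n^2,\ An\,[1+R\min(\Lambda,1/s)]\big\},$$

*where $1/0=\infty$.*

A lower bound must exclude all other ways of moving between restorations, including those that exploit the large null space of $D$. We do this for separable blurs $d(j)=a(j_1)a(j_2)$. Here $r\ge2$ and $L\ge1$ are integers, $a$ is a probability vector on $\{0,\dots,rL-1\}$, and $\hat a(z)=\sum_j a(j)z^j$.

**Theorem 3.** *Given $r$ and $\kappa>0$, there is $c=c(r,\kappa)>0$ with the following property. Assume that*

1. *$\hat a(z)=0$ whenever $z^r=1$ and $z\ne1$;*
2. *$|1-z^{rk}|\le\kappa|\hat a(z)|$ for $|z|=1$ and $1\le k\le L$;*
3. *$\lambda\ge1$ and $\epsilon\le c$;*
4. *$n$ is a multiple of $4r$ and $n\ge L/c$.*

*Then some observation has a unique MAP estimate and*

$$\Gamma\ge c\,n\min(n,L\Lambda).$$

Condition 3 holds if $\sigma_{\rm n}\le2\sigma_{\rm w}$ and $\phi$ is close enough to $1/4$, which is the regime intended in [3].

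## 5 The Cooling Constant of the Modified Algorithm

Let $\Delta_l$ be the positive semidefinite Laplacian of the intact bonds, and let $h=1/(4+\epsilon+\lambda)$. In our units, equations (16)–(19) of [3] define the following procedure.

**Algorithm 2 (MSA).** Sweep $k$ consists of two steps.

1. Resample $l$ as in Algorithm 1.
2. Replace $u=f-y$ by
$$u'=(I-hK)u-h\Delta_lf+\zeta. \tag{3}$$
Given $l$, the $\zeta(i)$ are independent centered Gaussians with variances
$$\tfrac12hT_k\,[2-h(K+\Delta_l)_{ii}]\in[hT_k/2,\ hT_k].$$

We call the algorithm *asymptotically stable* if its laws from any two starting configurations merge in total variation. The convergence argument in [3] rests on this property.

**Theorem 4.**

1. *If $C\ge1500\,n^2/\epsilon$, then MSA is asymptotically stable for every blur, noise level and observation.*
2. *Let $n$ be even, let $\epsilon\le1/100$, and suppose that $\ker D$ is spanned by $\chi(i)=(-1)^{i_1+i_2}$. For all sufficiently large $\lambda$, depending on $n$ and $D$, there is an observation for which MSA is not asymptotically stable for any $C<n^2/4000$. For these $C$ it has no weak limit independent of the starting configuration.*

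Thus the dependence of the constant in [3] on the data can be removed, but the factor $n^2$ cannot.

## 6 Examples

**No blur, or motion along an axis.** Here $R=0$, so $\Gamma\le An$ for every range and every length of motion.

**Atmospheric blur.** Take the periodization of the PSF used in [3], $d(j)\propto(1+|j|^2/R_0^2)^{-3}$. On $\mathbb Z^2$ this PSF has a finite first moment. It is a positive mixture of Gaussians, so its continuous transfer function is strictly positive by Poisson summation. Thus $R/s$ is bounded in terms of $R_0$. Sequential SA therefore converges to the global MAP estimates with $C=O_{R_0}(n)$, uniformly in the data and the range. The implied constant can be large.

**Uniform $r\times r$ blur.** Here $|1-z^r|=r|1-z||\hat a(z)|$, so Theorem 3 applies with $L=1$ and $\kappa=2r$. Under its conditions 3 and 4,

$$\sup_g\Gamma=\Theta_r\big(n\min(n,\Lambda)\big).$$

**An extremal blur of width $R=L/2$.** Let $r=2$ and

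$$\hat a(z)=\frac12+\frac1{2L}\sum_{j=0}^{L-1}z^{2j+1}.$$

For $z=-e^{i\omega}$ with $0\le\omega\le\pi$, we have $2\hat a=1-e^{iL\omega}\sin(L\omega)/(L\sin\omega)$.

If $L\omega\le\pi/2$, the imaginary part has modulus at least $4L\omega/\pi^2$. Otherwise $\sin\omega\ge1/L$ or $\sin(2L\omega)\le0$, so the real part $1-\sin(2L\omega)/(2L\sin\omega)$ is at least $1/2$. Hence $|\hat a|\ge\frac15\min(1,L\omega)$, and conditions 1 and 2 hold with $\kappa=10$. Under conditions 3 and 4,

$$\sup_g\Gamma=\Theta\big(n\min(n,R\Lambda)\big)$$

with absolute constants. Theorem 2 is thus sharp simultaneously in $n$, $R$ and $\Lambda$.

**Five-point blur.** Give weight $1/2$ to the center and $1/8$ to each neighbor. The transfer function $\frac12+\frac14(\cos\omega_1+\cos\omega_2)$ vanishes only at $(\pi,\pi)$. Part 2 of Theorem 4 therefore applies for every even $n$.

## 7 Conclusions

For a PSF of fixed width, the cooling constant of sequential SA is $O(n)$ if the range is bounded or the blur has a bounded inverse. A high range combined with spectral zeros can raise it to order $n^2$, and we have determined the worst-case crossover. For MSA with a fixed nearly intrinsic prior, $n^2$ is the optimal order of a uniform stability guarantee.

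The lower bounds use constructed observations, and those of Theorem 3 have very large contrast. They make no claim about typical images. We also leave open whether the sharper bound of Theorem 2 suffices for MSA.

## Appendix: Proofs of the Theorems

### A.1 Proof of Theorem 1

Part 1 follows the spectral gap method of [5], and part 2 uses a free energy as in [6]. Constants here may depend on the model and on $C$. Integrals over $(f,l)$ include summation over $l$. For part 1, shift the energy so that $\min E=0$.

**Step 1: Contraction of a sweep.** Let $\Pi_1,\dots,\Pi_m$ be the single-site conditional expectations in $L^2(\pi_T)$, and put $\mathcal D(\varphi)=\sum_j\|\varphi-\Pi_j\varphi\|^2$. Write $\bar\varphi=\mathbb E[\varphi\mid l]$ and $\hat\varphi=\mathbb E[\varphi\mid f]$.

For a Gaussian law with precision $P$, the spectral gap found by Amit[12] gives

$$\operatorname{Var}\varphi\le\frac{\max_iP_{ii}}{\lambda_{\min}(P)}\sum_i\mathbb E\operatorname{Var}\big(\varphi\mid f(j),\,j\ne i\big).$$

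Hence $\|\varphi-\bar\varphi\|^2=O(\mathcal D)$, uniformly in $T$. The lines are independent given $f$, so the Efron–Stein inequality gives $\|\varphi-\hat\varphi\|^2\le\mathcal D$. Consequently

$$(\bar\varphi_l-\bar\varphi_{l'})^2\int\min\{\pi_T(f,l),\pi_T(f,l')\}\,df\le2\|\bar\varphi-\hat\varphi\|^2=O(\mathcal D). \tag{4}$$

Fix $\eta>0$ and a MAP estimate $(f^*,l^*)$, and let $F_l=\min_fE(f,l)$. By the definition of $\Gamma$, the configuration $l$ is joined to $l^*$ by a chain of configurations $l'$ whose successive ellipsoids $\{E(\cdot,l')\le F_l+\Gamma+\eta\}$ intersect.

For small $T$, the integrals in (4) along this chain are at least $e^{-(F_l+\Gamma+2\eta)/T}$, while $\pi_T(l)\le e^{-(F_l-\eta)/T}$. Summing $\pi_T(l)(\bar\varphi_l-\bar\varphi_{l^*})^2$ over $l$ yields

$$\operatorname{Var}\varphi\le e^{(\Gamma+4\eta)/T}\mathcal D(\varphi).$$

Put $\varphi_0=\varphi$ and $\varphi_j=\Pi_j\varphi_{j-1}$. Since $\|\varphi-\Pi_j\varphi\|\le\|\varphi-\varphi_j\|$,

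$$\mathcal D(\varphi)\le m^2\sum_j\|\varphi_j-\varphi_{j-1}\|^2=m^2(\|\varphi\|^2-\|\varphi_m\|^2).$$

Choose $\gamma$ with $\Gamma/C<\gamma<1$. For large $k$, sweep $k+1$ therefore multiplies the variance of a relative density by at most $1-k^{-\gamma}$.

**Step 2: Convergence.** Write $b_k=1/T_k$. After the first sweep, discard mass at most $\eta$ so that the density relative to $\pi_{T_1}$ is bounded. Kill the chain whenever $E>G$ at the end of a sweep, where $G$ is large. Let $x_k$ be the squared $L^2(\pi_{T_k})$ norm of the relative density just before the $k$th killing.

On $\{E\le G\}$, cooling multiplies this squared norm by at most $e^{G(b_{k+1}-b_k)}\le e^{G/(Ck)}$. A sweep never increases it, and for large $k$,

$$x_{k+1}\le e^{G/(Ck)}\big[k^{-\gamma}+(1-k^{-\gamma})x_k\big]. \tag{5}$$

For $k\ge k_G=\lceil(4G/C)^{1/(1-\gamma)}\rceil$, this gives $x_{k+1}\le\max(x_k,2)$. Also, the normalizing constant of $\pi_T$ is at least a multiple of $T^{n^2/2}$. With constants independent of $G$, we obtain

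$$x_k=O\big(e^{G(b_{\min(k,k_G)}-b_1)}\big),\qquad \pi_{T_k}(E>G)=O\big(ke^{-G(b_k-b_1/2)}\big).$$

By Cauchy–Schwarz, the total killed mass is $O(k_G^{3/2}e^{-Gb_1/4})$, which is below $\eta$ for large $G$. Moreover, (5) gives $\limsup x_k\le1$. The surviving relative density therefore has squared $L^2$ distance at most $4\eta+o(1)$ from $1$. Letting $\eta\to0$ proves part 1.

**Step 3: Trapping.** If $C<\Gamma$, choose $f_0$ and $\eta>0$ with

$$H(f_0,f^*)>G:=E(f_0)+C+2\eta .$$

Let $\mathcal W$ consist of the pairs with $E(f,l)\le G$ whose image lies in the path component of $f_0$ in $\{E(f)\le G\}$. This is a finite union of compact ellipsoids, and it excludes the MAP estimate. Since $E(\cdot,l)$ is convex, an update of $f$ alone or of $l$ alone can leave $\mathcal W$ only by entering $\{E>G\}$.

Shift $E$ and $G$ so that $\min_{\mathcal W}E=0$. Then $G\ge C+2\eta$. Start at sweep $k_0$ from the uniform law on $\mathcal W\cap\{E\le\eta/4\}$, and kill the chain when it leaves $\mathcal W$. For the surviving density $\rho$, put

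$$\Psi=\int\rho\,(E+T\log\rho)\ge-T|\mathcal W|.$$

A Gibbs update does not increase $\Psi$, by Jensen's inequality. Cooling increases it by at most $(T_k-T_{k+1})|\mathcal W|$. Since $x\log(x/x')\ge-x'$, killing mass $p$ decreases it by at least

$$\eta p-T_k\int_{E>G}e^{-(E-\eta)/T_k}=\eta p-O(k^{-1-\eta/C}).$$

Summing over all updates gives $\eta\,\mathbb P(\text{ever killed})\le\eta/4+o(1)$ as $k_0\to\infty$. From any starting configuration, the original chain has an everywhere positive density just before sweep $k_0\ge2$. This proves part 2. □

### A.2 Proof of Theorem 2

We regard $E$ as a function of $u=f-y$, with global minimizer $u^*$. On the segment from $u$ to $u^*$, convexity gives $Q\le E(u)$, and the bond terms total at most $2n^2$. Thus $\Gamma\le2n^2$.

For the other bound, assume that the first coordinate attains the minimum defining $R$. Put

$$\mu=\epsilon+\lambda s^2,\qquad \xi=\big\lceil1+100R\sqrt{\lambda/\mu}\,\big\rceil,\qquad B=6n\xi .$$

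Then $Q(u)\ge\mu\|u\|^2$ and $\sqrt{\lambda/\mu}\le\min(\Lambda,1/s)$. We must show $\Gamma=O(B)$, and may assume $10\xi\le n$.

A *strip* consists of $\xi$ consecutive columns. Let $\|u\|_*$ be the largest Euclidean norm of $u$ on a strip, and put

$$X(u)=\sqrt\lambda\|Du\|_*+\sqrt\mu\|u\|_* .$$

A *cutoff* is a function $\psi$ of the column, with values in $[0,1]$, whose increments have modulus at most $1/\xi$ and are supported on at most four strips. We have

$$[D,\psi]u:=D(\psi u)-\psi Du=\sum_jd(j)\,[\psi(\cdot-j)-\psi]\,u(\cdot-j).$$

Writing the bracket as a sum of $|j_1|$ increments gives

$$\sqrt\lambda\,\|[D,\psi]u\|\le0.04X(u),\qquad \sqrt\lambda\,|\langle v,[D,\psi]u\rangle|\le0.04X(u)\|v\|_*. \tag{6}$$

Call $u$ *settled* if no path from $u$ within $\{E\le E(u)+B\}$ reaches a lower energy. Global minimizers are settled. From any $u_0$ we can reach a settled image, of no greater energy, by minimizing $E$ on the component of $u_0$ in $\{E\le E(u_0)+B\}$. It therefore suffices to treat settled images.

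**Step 1: A settled image satisfies $X(u)\le6\sqrt B$.** This is an estimate of Caccioppoli type. Let $\psi$ equal one on a strip and fall linearly to zero over $\xi$ columns on each side. At most $B$ bonds meet its support.

Moving from $u$ to the minimizer of $Q$ on $u+\mathbb R\psi u$ raises $E$ by at most $B$. Since $u$ is settled, this move cannot lower $Q$ by more than $B$. Hence

$$\langle u,K\psi u\rangle^2\le B\,Q(\psi u).$$

Put $X=X(u)$ and $Y^2=\lambda\langle Du,\psi Du\rangle+\epsilon\langle u,\psi u\rangle$. By (6),

$$Q(\psi u)^{1/2}\le Y+0.04X,\qquad Y^2\le0.04X^2+\sqrt B\,(Y+0.04X).$$

Let $\bar Y$ be the maximum of $Y$ over all strips. The first inequality and $Q\ge\mu\|\cdot\|^2$ give $X\le2\bar Y+0.04X$, so $X\le3\bar Y$. The second then gives $\bar Y\le2\sqrt B$.

**Step 2: Sweeping an interface.** Let $u$ be settled. Assign to each pixel its term $\lambda(Du)^2+\epsilon u^2$ and its two forward bonds. Let $e_j(u)$ be the total in column $j$, and put $\delta_j=e_j(u^*)-e_j(u)$. By Step 1, the sum of $|\delta_j|$ over any strip is $O(B)$.

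Since $\sum_j\delta_j\le0$, we can number the columns cyclically so that every partial sum is nonpositive: start just after a maximal partial sum. Define

$$\psi_t(j)=\max\{0,\,1-\operatorname{dist}(j,[1,t])/\xi\},\qquad1\le t\le n,$$

using cyclic distance. Let $\psi$ move linearly from $0$ to $\psi_1$, and then through the $\psi_t$ to $1$.

Along the path $u_\psi=(1-\psi)u+\psi u^*$,

$$Du_\psi=(1-\psi)Du+\psi Du^*+[D,\psi](u^*-u).$$

By (6) and Step 1, the commutator changes the quadratic energy by $O(B)$. Only $O(B)$ bonds meet the transition regions. Convexity of the square now gives

$$E(u_\psi)\le E(u)+\sum_j\psi(j)\delta_j+O(B)\le E(u)+O(B).\qquad\square$$

### A.3 Proof of Theorem 3

We first construct an auxiliary energy with two ground states and show that every mixture of them is expensive. We then realize it by an observation.

Implied constants depend only on $r$ and $\kappa$. We choose a small $\delta>0$ first. We then take $\epsilon$ so small that $M=\sqrt{\delta/\epsilon}$ is large.

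**Step 1: The two phases.** Divide the torus into $N^2$ cells of side $4r$, where $N=n/(4r)$. Let $S$ be the set of bonds from $(rX,rY)$ to $(rX+1,rY)$. These bonds are pairwise disjoint, and each lies in one cell.

Identify the sixteen bonds of $S$ in a cell with the edges $(X,Y)\in\{0,1,2,3\}^2$ of the complete bipartite graph $K_{4,4}$. Split them into two Hamilton cycles,

$$S_+:\ X-Y\equiv0,1,\qquad S_-:\ X-Y\equiv2,3\pmod4 .$$

Put $W(X,Y)=2^X+2^{4+Y}$. Extend $S_\pm$ and $W$ periodically over all cells.

There is a periodic $w\in\ker D$ whose differences on $S$ equal $W$. Indeed, let $q(x)=1_{x\equiv1}-1_{x\equiv0}$, with congruences modulo $r$. Convolution with $a$ annihilates $q$ by condition 1. We may therefore take

$$w(i)=\tfrac12\,2^{4+Y}q(i_1)-2^X1_{i_1\equiv1}\,q(i_2),$$

where $X=\lfloor i_1/r\rfloor\bmod4$ and $Y=\lfloor i_2/r\rfloor\bmod 4$.

Set $t=M_+W$ on $S_+$ and $t=-M_-W$ on $S_-$, and define

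$$\mathcal E(u)=Q(u)+\sum_{e\in S}\min\{(\nabla_eu-t_e)^2,1\}.$$

Let $u_\pm$ minimize $Q(u)+\sum_{S_\pm}(\nabla_eu-t_e)^2$. The two minima are positive multiples of $M_\pm^2$, so we can make them equal with $M_\pm>0$ and $M_++M_-=M$. Let $E_0$ be their common value plus $8N^2$. Then $\mathcal E(u_\pm)\le E_0$.

By uniqueness, $u_\pm$ are periodic. Comparison with $\pm M_\pm w$ gives

$$E_0/N^2=8+O(\delta),\qquad\|u_\pm\|_\infty=O(M). \tag{7}$$

Let $\rho_\pm$ be the component of $u_\pm$ orthogonal to $\ker D$. We claim that

$$\|\rho_\pm\|_\infty=O(\epsilon M/\lambda). \tag{8}$$

Work in the $16r^2$-dimensional space of periodic images. There, conditions 1 and 2 show that $\ker D$ depends only on $r$ and that the nonzero singular values of $D$ are bounded below. As $\lambda\ge1$, the positive eigenvalues of

$$J=\lambda D^TD+\nabla_{S_+}^T\nabla_{S_+}$$

are also bounded below.

For $v=u_+-M_+w$, the normal equation reads $Jv=-\epsilon u_+$. Thus $\langle v,Jv\rangle=O(\epsilon^2M^2)$ per cell, and $\nabla_{S_+}v=O(\epsilon M)$. Substituting in the equation gives $\lambda D^TDu_+=O(\epsilon M)$. This proves (8) for $u_+$, and the argument for $u_-$ is the same.

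**Step 2: Rigidity of a cell.** Fix any $u$ and a line configuration on $S$ attaining the minima in $\mathcal E(u)$. Label a cell $+$ or $-$ if its intact bonds are exactly those of $S_+$ or $S_-$, and *bad* otherwise. Let $1_\pm$ be the indicators of the unions of the $\pm$ cells, and let $b$ count the bad cells. Put

$$\tilde u=u-1_+\rho_+-1_-\rho_-,\qquad V=\nabla_S\tilde u,\qquad\Phi=b+\lambda\|D\tilde u\|^2 .$$

For small $\epsilon$, (8) gives $|V_e-t_e|\le2$ on intact bonds.

Let $\partial_1^k$ and $\partial_2^k$ denote differences of step $k$ in $X$ and $Y$ over the whole torus. Condition 2, telescoping and Parseval's identity give

$$\|\partial_1^k\partial_2^{k'}V\|\le2\kappa^2\lceil k/L\rceil\lceil k'/L\rceil\,\|D\tilde u\|. \tag{9}$$

Call a cell *rough* if one of its nine mixed differences $\partial_1^1\partial_2^1V$ exceeds $M/1000$ in modulus, and *smooth* otherwise. By (9), the number of rough cells is $O(\|D\tilde u\|^2/M^2)$.

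**Lemma 5.** *A smooth bad cell has at least nine broken bonds of $S$. In a smooth $\pm$ cell, $|V\mp M_\pm W|\le M/10$ on all sixteen bonds.*

*Proof.* In a smooth cell, $V$ is within $9M/1000$ of the additive function

$$Z(X,Y)=V(X,0)+V(0,Y)-V(0,0).$$

For $M\ge2000$, it follows that $|t-Z|\le M/100$ on intact bonds. The alternating sum of $Z$ around any cycle of $K_{4,4}$ is zero. Hence the alternating sum of $t$ around an intact cycle has modulus at most $8M/100$.

If a cycle uses both $S_+$ and $S_-$, that sum is $M$ times a nonempty signed sum of distinct powers of two, one for each vertex where the type changes. Its modulus is then at least $M$. So every intact cycle equals $S_+$ or $S_-$.

Eight edges on eight vertices contain a cycle, and adding any edge to $S_\pm$ creates a cycle using both types. This proves the first assertion.

In a $\pm$ cell, the ends of any edge are joined by an intact path of at most seven edges. Alternating summation of the additive function $Z\mp M_\pm W$ along this path bounds its value at the edge by $7M/100$. This proves the second assertion. □

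**Step 3: Labels vary slowly.** Let $\mathcal N(j)$ count the cells whose label differs from that of their translate by $j\in\mathbb Z_N^2$. Put $\xi=\lfloor LM\sqrt\lambda\rfloor\ge L$.

Two smooth cells of opposite signs at displacement $(k,0)$ force $|\partial_1^{4k}\partial_2^1V|\ge M/2$ at the corner of the first cell, by Lemma 5. The same holds with the coordinates exchanged. For $1\le k\le\xi$, (9) therefore gives

$$\mathcal N(k,0)+\mathcal N(0,k)\le4b+O\big(\lceil 4k/L\rceil^2M^{-2}\|D\tilde u\|^2\big)=O(\Phi).$$

Since $\mathcal N$ is even and subadditive,

$$\mathcal N(j)=O\big((1+|j|/\xi)\Phi\big). \tag{10}$$

A shift in the support of $d$ moves a pixel by at most $L$ cells in each direction. By (10), it changes $1_\pm$ at $O(\Phi)$ pixels. Averaging over $d$, we find for every image $v$ that

$$\|[D,1_\pm]v\|_1=O(\Phi\|v\|_\infty),\qquad\|[D,1_\pm]v\|^2=O(\Phi\|v\|_\infty^2). \tag{11}$$

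The same bounds hold for $D^T$.

**Step 4: Show that $\mathcal E(u)\ge E_0+\Phi/4$.** Expand the energy of each $\pm$ cell around $u_\pm$. The constant term is $E_0/N^2$ per cell. Testing the normal equation for $u_\pm$ against $1_\pm(u-u_\pm)$ shows that the linear terms over the $\pm$ cells add up to

$$2\langle z_\pm,u-u_\pm\rangle,\qquad z_\pm=[D^T,1_\pm]\,\lambda Du_\pm .$$

Put $\bar u=1_+u_++1_-u_-$, and let $m_B$ count the broken bonds of $S$ in cell $B$. Drop the nonnegative quadratic remainders of the bond terms and use (7). This gives

$$\begin{aligned}\mathcal E(u)-E_0\ge{}&\lambda\|Du-1_+Du_+-1_-Du_-\|^2\\&+\epsilon\|u-\bar u\|^2+2\sum_\pm\langle z_\pm,u-u_\pm\rangle\\&+\sum_{B\ \rm bad}(m_B-8)-O(\delta b).\end{aligned}$$

In the first line, the vector equals $D\tilde u+\sum_\pm[D,1_\pm]\rho_\pm$. By (8) and (11), that line is at least $\frac\lambda2\|D\tilde u\|^2-O(\delta\Phi)$.

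For the second line, (8) gives $\|\lambda Du_\pm\|_\infty=O(\epsilon M)$. Hence $\|z_\pm\|_1=O(\epsilon M\Phi)$ and $\|z_\pm\|^2=O(\epsilon^2M^2\Phi)$. Since $\|\bar u-u_\pm\|_\infty=O(M)$,

$$2|\langle z_\pm,u-u_\pm\rangle|\le\tfrac\epsilon2\|u-\bar u\|^2+O(\epsilon M^2\Phi).$$

That line is therefore at least $-O(\delta\Phi)$.

By Lemma 5 and the count of rough cells, the sum in the third line is at least $b-O(\Phi/M^2)$. Altogether,

$$\mathcal E(u)-E_0\ge\big[\tfrac12-O(\delta+M^{-2})\big]\Phi\ge\Phi/4 .$$

We now fix $\delta$. The inequality shows that $\mathcal E(u_\pm)=E_0$, and that labeling every cell $\pm$ is a minimizing choice at $u_\pm$.

**Step 5: The barrier.** Consider the images that admit a minimizing line configuration with more than $N^2/2$ positive cells, and those that admit one with at most $N^2/2$. These two closed sets cover the space, and they contain $u_+$ and $u_-$ respectively. Every path from $u_+$ to $u_-$ thus meets their intersection.

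At such a point, changing tied bonds one at a time gives a minimizing configuration with exactly $\lfloor N^2/2\rfloor$ positive cells. For this configuration the average of $\mathcal N(j)$ over $j$ is at least $N^2/4$. By (10), Step 4 and $\xi=\lfloor\sqrt\delta\,L\Lambda\rfloor$, the path reaches

$$\mathcal E\ge E_0+c_1n\min(n,L\Lambda), \tag{12}$$

where $c_1>0$ depends only on $r$ and $\kappa$.

**Step 6: The observation.** Put $m=rL$. Remove from $S$ the bonds meeting the first $2m+2$ rows or columns, and call the remaining set $S'$. We have removed $O(nL)$ bonds.

For any other bond $e$, the set $S'\cup\{e\}$ is a forest that misses $m$ consecutive rows and $m$ consecutive columns. On images vanishing on those rows and columns, $D$ is multiplication by a nonzero polynomial without wraparound, so it is injective. It follows that the differences on $S'\cup\{e\}$ are linearly independent functionals on $\operatorname{ran}D^T$.

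We can therefore choose $y_0\in\operatorname{ran}D^T$ with differences $-t_e$ on $S'$. Avoiding finitely many hyperplanes, we can also choose $y_1\in\operatorname{ran}D^T$ whose differences vanish exactly on $S'$. Let $y$ be $y_0$ plus a large multiple of $y_1$, so that

$$|\nabla_e(y+u)|>2\qquad\text{for all }e\notin S'\text{ whenever }Q(u)\le5n^2 .$$

On this ellipsoid, $E(y+u)=\mathcal E(u)+2n^2-|S|+O(nL)$. Outside it, $E\ge5n^2$, whereas $E(y+u_\pm)\le3n^2$. Conditions 3 and 4 make $\Lambda$ and $n/L$ large, so (12) absorbs the error $O(nL)$. For $f_\pm=y+u_\pm$ we obtain

$$H(f_+,f_-)-\max_\pm E(f_\pm)\ge c_2n\min(n,L\Lambda). \tag{13}$$

It remains to make the MAP estimate unique. A MAP estimate has its intact bonds in $S'$. For a given intact set $I\subset S'$, the minimum energy is a constant plus a positive definite quadratic form in $(\nabla_ey)_{e\in I}$. Different sets give different polynomials in the free variables $(\nabla_ey)_{e\in S'}$. An arbitrarily small perturbation of $y$ in $\operatorname{ran}D^T$ therefore makes the minimizer unique. It preserves (13) with $c_2/2$, because the bond terms are Lipschitz.

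Finally, $H(f_+,f_-)\le\max_\pm H(f_\pm,f^*)$, so $\Gamma$ is at least the left side of (13). □

### A.4 Proof of Theorem 4

Implied constants here do not depend on the current state or on the sweep number.

Given $f$, the lines are independent, and bond $e$ is intact with probability at most $e^{-((\nabla_ef)^2-1)/T}$. Hence

$$\mathbb E\exp\Big(T^{-1}\sum_{e\ \rm intact}[(\nabla_ef)^2-1]\Big)\le2^{2n^2}.$$

Also $\|\Delta_lf\|^2\le8\sum_{\rm intact}(\nabla_ef)^2$. Together with the Gaussian tail bound, these give

$$\mathbb P\big(\|\Delta_lf\|>5n\ \text{ or }\ \|\zeta\|>2n\sqrt h\big)=O(e^{-n^2/T}). \tag{14}$$

By Jensen's inequality they also give

$$\mathbb E\|\zeta-h\Delta_lf\|\le4hn\sqrt{1+T}+n\sqrt{hT}. \tag{15}$$

**Step 1: Stability.** As in [2,3], we combine a drift bound with a minorization, but we minorize over many sweeps. Since $\|I-hK\|\le1-h\epsilon$, (15) gives, for small $T$,

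$$\mathbb E[\,\|u'\|\mid u\,]\le(1-h\epsilon)\|u\|+5hn. \tag{16}$$

Let $\mathcal B=\{\|u\|\le20n/\epsilon\}$ and $m=\lceil1/(h\epsilon)\rceil$. For $u\in\mathcal B$, consider the path

$$\bar u_j=(1-j/m)(I-hK)^ju,\qquad0\le j\le m,$$

which ends at zero. Suppose that the state is within $hn$ of $\bar u_j$ and that $\|\Delta_lf\|\le5n$. Then every point within $hn$ of $\bar u_{j+1}$ is within $27hn$ of the mean of (3). By (14), for small $T$ the transition density on this ball is at least a constant times $e^{-729hn^2/T}$.

Since $mh\le2/\epsilon$, following the whole path costs a factor of at least a constant times $e^{-1458n^2/(\epsilon T_{k+m})}$. Thus, for $C\ge1500n^2/\epsilon$ and large $k$, all the $m$-step laws started in $\mathcal B$ at time $k$ have a common part of mass at least $1/k$.

Let $\nu_k$ be the difference of the laws of $u_k$ from two starting points. Its positive part has mass $p_k$, which decreases to a limit $p$. By (16),

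$$\limsup_k\int\|u\|\,d|\nu_k|\le10np/\epsilon .$$

If $p>0$, both the positive and the negative part eventually give mass at least $p/3$ to $\mathcal B$. Then $p_{k+m}\le p_k-p/(3k)$ for all large $k$, which is impossible. So $p=0$. The laws of $(f_k,l_k)$ merge as well, since each sweep depends only on the previous image. This proves part 1.

**Step 2: An observation with two traps.** For part 2, take $y(i)=2(-1)^{i_1}$. It is orthogonal to $\chi$, so it lies in $\operatorname{ran}D^T$. Orient the differences so that $\nabla_e\chi=2$. Then $\nabla_ey=-4$ on $n^2/2$ bonds, which we call *special*. It equals $4$ on another $n^2/2$ bonds and $0$ on the rest.

Write $f=y+\alpha\chi+v$ with $v\perp\chi$. Let $s_2$ be the least nonzero singular value of $D$, and put $\tau=5hn+2n\sqrt h$. Outside the event in (14),

$$\|v'\|\le(1-h\lambda s_2^2)\|v\|+\tau,\qquad|\alpha'-(1-h\epsilon)\alpha|\le\tau. \tag{17}$$

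As $\lambda\to\infty$, we have $h\lambda\to1$ and $\tau\to0$. Take $\lambda$ so large that $\tau\le h\lambda s_2^2/100$.

Suppose that $\|v\|\le0.02$ and $1.6\le\alpha\le1.9$. Then the special differences of $f$ lie in $[-0.85,-0.15]$, and all others lie in $[3,8]$. Call a bond *wrong* if it is special and broken, or not special and intact. Each bond is wrong with probability at most $e^{-1/(4T)}$, independently. Hence

$$\mathbb P(\text{at least }n^2/1000\text{ wrong bonds})=O\big(e^{-n^2/(4000T)}\big). \tag{18}$$

With fewer wrong bonds, $\sum_{\rm intact}\nabla_ef\le-0.067n^2$. Projecting (3) onto $\chi$ then gives

$$\alpha'-\alpha=-h\Big[\epsilon\alpha+\frac2{n^2}\sum_{\rm intact}\nabla_ef\Big]+\omega\ge\frac h{10}+\omega,\qquad\omega=\frac{\langle\chi,\zeta\rangle}{n^2}. \tag{19}$$

At sweep $j$, the variable $\omega_j$ is conditionally a centered Gaussian of variance at most $hT_j/n^2$. For fixed $k$, therefore,

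$$\exp\Big(-\frac{n^2}{5T_k}\sum_{j=k}^{k'}\big(\omega_j+\tfrac h{10}\big)\Big)$$

is a supermartingale in $k'$. The maximal inequality yields

$$\mathbb P\Big(\inf_{k'\ge k}\sum_{j=k}^{k'}\big(\omega_j+\tfrac h{10}\big)<-0.2\Big)\le e^{-n^2/(25T_k)}. \tag{20}$$

**Step 3: The start is remembered.** For $C<n^2/4000$, the bounds (14), (18) and (20) are summable in $k$. Choose $k_1$, independently of the start, so that with probability at least $0.9$ none of these events occurs after sweep $k_1$. The event in (18) is counted only when its hypotheses hold.

Start from $f_0=y+\alpha_0\chi$. By (15), with probability at least $0.9$ both $\|v_{k_1}\|$ and $|\alpha_{k_1}-(1-h\epsilon)^{k_1}\alpha_0|$ are below a bound independent of $\alpha_0$. We work on the intersection of these two events.

By (17), there is a fixed $k_2$ after which $\|v_k\|\le0.02$. Choose $\alpha_0$ so large that $\alpha_{k_2}>1.9$. Whenever $\alpha$ later falls to $1.9$ or below, (17) shows that it lands above $1.8$. By (19), a further descent below $1.6$ would require the event in (20).

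Thus $\alpha_k\ge1.6$ for all $k\ge k_2$, with probability at least $0.8$. Replacing $\chi$ by $-\chi$ gives a start from which $\alpha_k\le-1.6$ for all large $k$, again with probability at least $0.8$. The two sequences of laws can neither merge nor have a common weak limit. □

## References

1. Geman, S. and Geman, D., Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Trans. on PAMI* **6**, 721–741 (1984).
2. Jeng, F.C. and Woods, J.W., Simulated annealing in compound Gaussian random fields, *IEEE Trans. Inform. Theory* **36**, 94–107 (1990).
3. Molina, R., Katsaggelos, A.K., Mateos, J., Hermoso, A. and Segall, C.A., Restoration of severely blurred high range images using stochastic and deterministic relaxation algorithms in compound Gauss Markov random fields, *Pattern Recognition* **33**, 555–571 (2000).
4. Hajek, B., Cooling schedules for optimal annealing, *Math. Oper. Res.* **13**, 311–329 (1988).
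5. Holley, R. and Stroock, D., Simulated annealing via Sobolev inequalities, *Comm. Math. Phys.* **115**, 553–569 (1988).
6. Miclo, L., Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre, *Ann. Inst. H. Poincaré Probab. Statist.* **28**, 235–266 (1992).
7. Berger, N., Kenyon, C., Mossel, E. and Peres, Y., Glauber dynamics on trees and hyperbolic graphs, *Probab. Theory Related Fields* **131**, 311–340 (2005).
8. Thomas, L.E., Bound on the mass gap for finite volume stochastic Ising models at low temperature, *Comm. Math. Phys.* **126**, 1–11 (1989).
9. Robini, M.C., Rastello, T. and Magnin, I.E., Simulated annealing, acceleration techniques, and image restoration, *IEEE Trans. on Image Processing* **8**, 1374–1387 (1999).
10. Alexeev, B. and Ward, R., On the complexity of Mumford–Shah-type regularization, viewed as a relaxed sparsity constraint, *IEEE Trans. on Image Processing* **19**, 2787–2789 (2010).
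11. Blake, A. and Zisserman, A., *Visual Reconstruction*, MIT Press, Cambridge (1987).
12. Amit, Y., Convergence properties of the Gibbs sampler for perturbations of Gaussians, *Ann. Statist.* **24**, 122–140 (1996).
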